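# Sharp thresholds for the temperature step and training time of machine-learning-assisted Monte Carlo at the Curie-Weiss critical point

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative networks are increasingly used to propose global moves in Monte Carlo annealing. A solvable test of this idea is a shallow MADE network trained at the critical point of the $N$-spin Curie-Weiss model and then used at inverse temperature $1+b/\sqrt N$. Del Bono, Ricci-Tersenghi and Zamponi studied it through the first passage times of a Markov chain on magnetizations. At finite $N$ they found that local moves help the trained network for $b\gtrsim1.5$, and that the network can repay its training at $b=2$. We determine the large-$N$ behavior of the same chain, for $b$ between a positive constant and $(\log N)^2$, and prove that neither effect survives at fixed $b$. One local sweep per global move leaves the first passage time of the trained network asymptotically unchanged below the sharp threshold $b=0.390\ldots\times\log N$, and gives a polynomial gain above it. Gradient descent on the exact loss, from zero weights and with a stable learning rate common to all weights, needs $N^{1+o(1)}$ steps to produce a useful network. If each such step is charged as one sweep, the network beats local Monte Carlo in reaching the positive state above a second sharp threshold, $b=\sqrt{(2/3)\log N}$. Below it, the network loses by a factor of at least $2-o(1)$.

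## I. Introduction

### A. Setting and state of the art

Algorithms that change one variable at a time become slow near phase transitions and in the presence of competing states. Global Annealing, or sequential tempering [3, 4], addresses this with a generative network. The network is fitted to equilibrium configurations at one temperature and supplies Metropolis-Hastings proposals at a slightly lower one. A user must decide how large to take the temperature step, how long to train, and whether to interleave local moves [5].

Most of the available guidance is numerical. The method fails on random graph coloring [4], while it performs well on three-dimensional spin glasses if local moves are included [6]. For a mean-field spin glass, the required training set was found to grow faster than the relaxation time of local dynamics [7]. On the analytic side, a critical slowing down of training has been derived for diffusion models of a Gaussian field [8].

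The closest work, and our starting point, is that of Del Bono, Ricci-Tersenghi and Zamponi [1], taken up again in the thesis [2]. They train a shallow MADE [9] on the critical Curie-Weiss model and use it after a step $\Delta\beta=b/\sqrt N$. They report three findings:

1. For a perfectly trained network, the gain from local moves collapses onto a function of $b$, and local moves pay off for $b\gtrsim1.5$.
2. Gradient descent takes of order $N^{3/2}$ steps to learn all the weights.
3. At $b=2$, for large enough sizes, the assisted algorithm reaches the positive state faster than local Monte Carlo, training included.

The first and third findings come from solving linear systems at finite $N$. To our knowledge, their large-$N$ limits have not been determined. The local dynamics alone is well understood: for the heat-bath rule, Refs. [10, 11] give the critical time scale of $\sqrt N$ sweeps and the barrier factor $e^{(3/4+o(1))b^2}$.

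### B. Summary of results and outline

We keep the magnetization chain, the training rule and the cost model of Ref. [1], recalled in Sec. II. We assume $b_0\le b\le(\log N)^2$ for a fixed $b_0>0$, and let $N\to\infty$. Write

$$v=\sqrt{12}\,\frac{\Gamma(3/4)}{\Gamma(1/4)}=1.1708\ldots$$

Our results are the following.

- **Temperature step (Theorem 1).** One local sweep per global move has asymptotically no effect on the passage time of a trained network below $b=(v/3)\log N$. Above this threshold it gives a polynomial gain. The step that can be taken without local moves is thus larger than $N^{-1/2}$ by a logarithmic factor, and no more.
- **An exact model does worse (Corollary 1).** If the network is replaced by the exact critical distribution, this threshold drops to $b=\sqrt{(2/3)\log N}$.
- **Training time (Theorem 2).** At the learning rate of Ref. [1], the excess loss falls to any fixed value in $\Theta(N)$ steps, and $N^{1+\varepsilon}$ steps suffice for Theorem 1. After at most $N^{1-\varepsilon}$ steps, with any stable common learning rates, the global moves give no speed-up.
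- **Advantage over local Monte Carlo (Theorem 3).** With this training counted, the assisted algorithm reaches the positive state faster than the local one above $b=\sqrt{(2/3)\log N}$, and more slowly below it.

The key fact is that the trained network is very close to a Pólya urn. Its magnetization is therefore Gaussian, although that of the training data has the quartic law of Ref. [12]. That heavy-tailed proposals help independence samplers is classical [13]. Here the heavier tail arises from the limited expressivity of the network.

Section II fixes the setting. Section III analyzes the network and the Markov chains, Sec. IV states and proves the theorems, and Sec. V discusses their scope.

## II. Background

Constants $c,C>0$ may depend on $b_0$ and on fixed exponents such as $\varepsilon$, and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. All estimates are for large even $N$ and are uniform in $b$.

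### A. The Curie-Weiss model

For $\sigma\in\{\pm1\}^N$, put $S=\sum_i\sigma_i$, $m=S/N$ and $x=S/N^{3/4}$. At $\beta=1+b/\sqrt N$ the equilibrium law of $S$ is

$$\pi(S)\propto\binom{N}{(N+S)/2}e^{\beta S^2/2N}.$$

Let $m^*>0$ solve $m^*=\tanh\beta m^*$, and put $x_*=N^{1/4}m^*$, so that $x_*^2=3b+O(b^2/\sqrt N)$. The target sets are

$$A=\{|x|\ge x_*\},\qquad A_+=\{x\ge x_*\}.$$

We denote by $S_*$ the smallest state in $A_+$, and we call $\{|x|\le(\log N)^3\}$ the *core*.

With $\mu=(S+1)/(N+1)$ and $\beta'=\beta(N+1)/N$, one has exactly

$$\log\frac{\pi(S+2)}{\pi(S)}=-2(\operatorname{artanh}\mu-\beta'\mu).\tag{1}$$

Hence $\pi$ is unimodal on $S\ge0$. Summing (1) gives, in the core,

$$\pi(S)=\pi(0)\,e^{3b^2/4-(x^2-3b)^2/12}\,\big(1+O(N^{-1/3})\big),\tag{2}$$

and the mass outside the core is at most $e^{-c(\log N)^{12}}$. These statements also hold at $b=0$. For $b\ge b_0$ they imply

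$$\pi(0)\asymp N^{-3/4}\sqrt b\,e^{-3b^2/4},\qquad\pi(A_+)\ge c,\qquad\pi(S')\le C\pi(S)\ \text{ for }|S'|\le|S|\le S_*.\tag{3}$$

### B. Algorithms

**Local moves (L).** From $S\ge2$, a Metropolis step goes to $S+2$ or $S-2$ with respective probabilities

$$r_+(S)=\frac{1-m}2,\qquad r_-(S)=\frac{1+m}2\,e^{-2\beta(S-1)/N},$$

and otherwise stays at $S$. Negative states behave symmetrically, and $0$ goes to $\pm2$ with equal probabilities. We call this kernel $P_L$. A sweep consists of $N$ steps.

**Global moves (M).** Let $q$ be the law of $S$ under the network, which is symmetric, and let $w=\pi/q$. The kernel $P_M$ proposes $S'\sim q$ and accepts it with probability $\min\{1,w(S')/w(S)\}$. This is the chain of Sec. III B of Ref. [1], with the acceptance ratio written in the form required by detailed balance. On configurations, it amounts to permuting the output of the network at random and using the symmetrized proposal probability.

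**Combined moves (M+L).** A cycle has kernel $P_MP_L^N$.

All chains start at $S=0$. We write $\tau_L$, $\tau_M$ and $\tau_{M+L}$ for the mean first passage times to $A$, counted in sweeps, global moves and cycles respectively. The L chain is observed after each step and the M+L chain after each cycle. A tilde denotes passage to $A_+$.

Reference [1] charges one unit for a sweep, a global move or a gradient step. With $t$ gradient steps, its figures of merit include

$$R=\frac{2\tau_{M+L}}{\tau_M},\qquad\tilde R'=\frac{2\tilde\tau_{M+L}+t}{\tilde\tau_L}.$$

Local moves help when $R<1$, and the network helps when $\tilde R'<1$.

### C. The MADE architecture

Let $S_k=\sigma_1+\dots+\sigma_k$. The network draws $\sigma_1$ uniformly, and then draws $\sigma_{k+1}$ with conditional mean $\tanh(J_kS_k)$, for $1\le k<N$.

Brackets denote equilibrium averages at $\beta=1$, and $c_N=\langle\sigma_1\sigma_2\rangle$. Up to a constant, the cross entropy is $\sum_kf_k(J_k)$, where

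$$f_k(J)=\langle\log\cosh JS_k\rangle-Jkc_N.$$

Let $J^*_k$ be the minimizer of $f_k$, and set

$$K=\frac1{c_N}-1,\qquad j_k=\frac1{k+K},\qquad H_k=\langle S_k^2\rangle=kc_N(k+K).$$

The numbers $j_k$ are the small-coupling approximation to $J_k^*$ found in Ref. [1].

Training starts from $J_k(0)=0$ and follows

$$J_k(i)=J_k(i-1)-\eta_i\,f_k'(J_k(i-1)).$$

We call the schedule *stable* if $0\le\eta_i\le2/H_{N-1}$ for all $i$. By Lemma 1 below, this is asymptotically the linear stability limit at the optimum, and it includes the choice $\eta=N^{-3/2}$ of Ref. [1].

We call the network *trained* if its weights are either $J^*$, or $J(t)$ with $\eta=N^{-3/2}$ and $t\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

## III. Methods

### A. Analysis of the network

#### 1. Optimal weights and training dynamics

**Lemma 1.**

(a) We have $c_N=vN^{-1/2}(1+O(N^{-1/2}))$ and $j_k\le J_k^*\le(1+CN^{-1/2})j_k$. On $[0,3j_k]$, we have $(1-CN^{-1/2})H_k\le f_k''\le H_k$.

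(b) For any stable schedule, $0\le J_k(t)\le\min\{3j_k,\,Ctk/N^2\}$. Moreover, $J_k(t)\le J_k^*$ for $k\le N/2$.

(c) For $\eta=N^{-3/2}$, the error $|J_k(t)/J_k^*-1|$ is at most $e^{-\eta H_kt/2}$. For $k\le N/2$ it is at least $e^{-2\eta H_kt}$.

*Proof.* (a) By the Hubbard-Stratonovich transformation, the spins are independent with mean $\tanh h$ given a field $h$. The density of $h$ is proportional to $e^{-N(h^2/2-\log\cosh h)}$. We have $h^2/2-\log\cosh h=h^4/12+O(h^6)$, and this function is at least $c\min(h^2,h^4)$. Laplace's method therefore gives the estimate of $c_N=\langle\tanh^2h\rangle$, as well as $\langle\tanh^4h\rangle=O(1/N)$.

It follows that $\langle S_k^4\rangle\le C(k^2+k^4/N)\le CH_k^2$. Also $j_k^2H_k\le c_N$. The bounds on $f_k''$ now follow from

$$H_k\ge f_k''(J)=\langle S_k^2\operatorname{sech}^2JS_k\rangle\ge H_k-J^2\langle S_k^4\rangle.$$

Since $f_k'(0)=-j_kH_k$, these bounds also locate $J_k^*$.

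(b) Each step multiplies $J_k-J_k^*$ by $1-\eta_if_k''(\xi)$ for some intermediate $\xi$. This factor lies in $[-1,1]$, so $0\le J_k\le2J_k^*\le3j_k$. The factor is nonnegative for $k\le N/2$, because then $H_k\le H_{N-1}/2$. Finally, $f_k'\ge-kc_N$ on $[0,\infty)$, so a step increases $J_k$ by at most $\eta_ikc_N\le Ck/N^2$.

(c) Use the same factors, with $\eta H_k\le v+o(1)<1.2$ for all $k$ and $\eta H_k\le1/2$ for $k\le N/2$. ∎

Note that $\eta H_k\asymp k(k+\sqrt N)/N^2$. With $a=\min(\varepsilon/2,1/4)$, a trained network therefore satisfies

$$0\le J_k\le3j_k\ \text{ for all }k,\qquad|J_k/j_k-1|\le CN^{-1/2}\ \text{ for }k\ge N^{1/2-a}.\tag{4}$$

#### 2. Magnetization of a trained network

**Lemma 2.** Assume (4), and let $\gamma=a/5$. In the core,

$$q(S)=\frac{2N^{-3/4}}{\sqrt{2\pi v}}\,e^{-x^2/2v}\,\big(1+O(N^{-\gamma})\big).\tag{5}$$

Outside the core, the total $q$-mass is at most $e^{-c(\log N)^6}$, and $w\le1$.

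*Proof. Step 1: comparison with an urn.* Let $Q$ be the law of the network, and write $z_k=\tanh(J_kS_k)$. Let $U$ be the law under which $\sigma_{k+1}$ has conditional mean $y_k=j_kS_k$, with $y_0=z_0=0$. This is a Pólya urn with initial mass $K/2$ of each color.

Under $U$, the sequence $y_k$ is a martingale with $|y_{k+1}-y_k|\le2/(k+1+K)$. Put $\rho_k^2=k/[K(k+K)]$. Azuma's inequality gives

$$U(|y_k|>N^\gamma\rho_k)\le2e^{-N^{2\gamma}/8}.$$

While $|y_k|\le N^\gamma\rho_k$, condition (4) gives $|z_k-y_k|\le d_k$, where

$$d_k=\begin{cases}CN^\gamma\sqrt k/K,&k<N^{1/2-a},\\ CN^{3\gamma-3/4},&k\ge N^{1/2-a}.\end{cases}$$

Thus $\sum_kd_k^2\le CN^{6\gamma-2a}=CN^{-4\gamma}$.

Consider the log-likelihood ratio

$$\Lambda_n=\sum_{k<n}\log\frac{1+\sigma_{k+1}z_k}{1+\sigma_{k+1}y_k}.$$

Let $\theta$ be the first $n$ at which $|y_n|>N^\gamma\rho_n$ or $|\Lambda_n|>N^{-\gamma}$. Up to time $\theta$, the increments of $\Lambda$ are $O(d_k)$ and have conditional $U$-mean $O(d_k^2)$. A second use of Azuma's inequality gives $U(\theta\le N)\le CNe^{-cN^{2\gamma}}$.

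Since $|\Lambda_\theta|\le1$, we also have $Q(\theta\le N)\le e\,U(\theta\le N)$. Writing $q_U$ for the law of $S$ under $U$, we conclude that

$$q(S)=(1+O(N^{-\gamma}))\,q_U(S)+O(e^{-N^\gamma}).\tag{6}$$

*Step 2: the law of the urn.* The law $q_U$ is beta-binomial. With $n=(N+S)/2$ and $K'=K/2-1$,

$$\frac{q_U(S+2)}{q_U(S)}=1-\frac{K'(S+1)}{(n+1)(N-n+K')}.$$

The denominator is always at most $CN^2$, so $q_U(S)\le q_U(0)e^{-cx^2}$ everywhere. In the core the denominator equals $(N^2/4)(1+O(m^2+N^{-1/2}))$. Since $K'=\sqrt N/2v+O(1)$, multiplying the ratios gives

$$q_U(S)/q_U(0)=e^{-x^2/2v}(1+O(N^{-1/3})).$$

Normalization and (6) prove (5) and the tail bound.

*Step 3: the weights outside the core.* Let $\mathbb E_S$ be the uniform average over configurations of magnetization $S$. Then $\mathbb E_S[\sigma_1\sigma_2]=m^2+O(1/N)$ and $\mathbb E_SS_k^2\le k+k^2m^2$. The function $z\mapsto\log\cosh\sqrt z$ is increasing and concave, with slope at most $1/2$. With $\lambda_k=kJ_k\in[0,3]$, this gives

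$$\mathbb E_S\log(2^NQ)\ge\sum_{k<N}\big[\lambda_km^2-\log\cosh\lambda_km\big]-C\log N.$$

The bracket is $3m^2$-Lipschitz in $\lambda_k$, and (4) gives $\sum_k|\lambda_k-1|\le C\sqrt N\log N$.

The Gibbs probability of one configuration is at most $2^{-N}e^{\beta Nm^2/2}$. By Jensen's inequality,

$$-\log w(S)\ge N\Big(\frac{m^2}2-\log\cosh m\Big)-C(b+\log N)x^2-C\log N.$$

The first term is at least $cx^4$, so the right-hand side is positive outside the core. ∎

#### 3. Magnetization of an undertrained network

**Lemma 3.** After at most $t$ steps of a stable schedule, where $1\le t\le N$,

$$q(|x|\ge z)\le2e^{-cz^2\sqrt{N/t}}\qquad\text{for all }z>0.$$

*Proof.* We have $|S_k+\tanh J_kS_k|\le(1+J_k)|S_k|$. Hoeffding's lemma then gives, for every $\lambda$,

$$\mathbb E\cosh\lambda S_{k+1}\le e^{\lambda^2/2}\,\mathbb E\cosh\big(\lambda(1+J_k)S_k\big).$$

By iteration, $S_N$ is sub-Gaussian with variance proxy

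$$W=\sum_{i=1}^N\prod_{k=i}^{N-1}(1+J_k)^2.$$

Put $\ell=N/\sqrt t$. Lemma 1 gives $\sum_{k\le\ell}J_k\le C$ and $\sum_{k>N/2}J_k\le C$, and it gives $J_k\le(1+CN^{-1/2})/k$ for $k\le N/2$. Hence the product in $W$ is at most $CN^2/\max(i,\ell)^2$. So $W\le CN^2/\ell=CN\sqrt t$, and the Chernoff bound completes the proof. ∎

### B. Analysis of first passage times

Both kernels commute with $S\mapsto-S$, so $|S|$ is also a Markov chain. We call it the *folded* chain and write $\bar\pi$ for its stationary law. For the folded local chain, $r_+(0)=1$.

#### 1. Local Metropolis Monte Carlo

The estimates in this subsection are Metropolis counterparts of those in Refs. [10, 11]. We derive the versions we need.

For the folded local chain, the mean numbers of steps from $s$ to $s+2$ and from $s$ to $s-2$ are, respectively,

$$\frac{\bar\pi([0,s])}{\bar\pi(s)r_+(s)}\qquad\text{and}\qquad\frac{\bar\pi([s,N])}{\bar\pi(s)r_-(s)}.\tag{7}$$

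For even $D\in[0,S_*)$, define the following sums over even $s$:

$$u_D=\sum_{D\le s<S_*}\frac{\bar\pi([D,s])}{\bar\pi(s)r_+(s)},\qquad d_D=\sum_{D<s\le S_*}\frac{\bar\pi([s,N])}{\bar\pi(s)r_-(s)}.$$

Here $u_D$ is the mean time from $D$ to $S_*$ when downward moves from $D$ are suppressed, and $d_D$ is the mean time from $S_*$ to $D$.

Clearly $N\tau_L=u_0$. With probability $1/2$, the chain first enters $A$ on the negative side and must then return to $0$. Therefore $N\tilde\tau_L=2u_0+d_0$.

By (3), and keeping only the terms with $x\le c/\sqrt b$ for the lower bounds,

$$\frac{cN^{3/2}}b\le u_0\le CbN^{3/2},\qquad\frac{cN^{3/4}}{\sqrt b\,\pi(0)}\le d_0\le\frac{CS_*}{\pi(0)}.$$

Similarly, $u_0-u_D\le CDS_*$ and $d_0-d_D\le CD/\pi(0)$. Consequently

$$\frac cb\,\sqrt N\,e^{3b^2/4}\le\tilde\tau_L\le C\sqrt N\,e^{3b^2/4},\tag{8}$$

and, for fixed $\kappa>0$,

$$u_D=(1-o(1))u_0,\qquad d_D=(1-o(1))d_0\qquad\text{if }D\le N^{3/4-\kappa}.\tag{9}$$

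**Lemma 4.**

(a) Fix $0<\varepsilon\le1/2$ and put $\delta=N^{-\varepsilon/3}$. Run the M+L chain, with any $q$ and any initial state, for $N^{1/2-\varepsilon}$ cycles. Except with probability $2e^{-cN^{\varepsilon/3}}$, the value of $x$ always stays within $\delta$ of the last accepted proposal (or of the initial state), whenever that state has $|x|\le(\log N)^3-1$. The same holds for the local chain alone.

(b) The folded local chain has absolute spectral gap at least $c/(bN^{3/2})$.

*Proof.* (a) For $S\ge2$ in the core, the mean increment of $S$ in a local step is

$$2(r_+-r_-)=(1-m)\big(1-e^{2(\operatorname{artanh}m-\beta m)+2\beta/N}\big)=O(N^{-3/4}\log^9N).$$

Negative states are symmetric. The drift of $x$ accumulated in the core is thus $O(N^{-\varepsilon}\log^9N)$, which is less than $\delta/2$.

The centered local increments of $x$ form a martingale with at most $N^{3/2-\varepsilon}$ steps, each of size at most $4N^{-3/4}$. By Azuma's maximal inequality, it stays in $[-\delta/4,\delta/4]$ with the stated probability.

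(b) Let $S^\circ\asymp\sqrt b\,N^{3/4}$ be the first nonnegative state at which (1) is nonpositive. By (7), the mean time to reach $S^\circ$ from below is at most $C(S^\circ)^2\le CbN^{3/2}$.

At $S=S^\circ+d$, the right-hand side of (1) is at most $-c(d/N)^3$. Hence

$$\bar\pi([S,N])/\bar\pi(S)\le C\min\{N^{3/4},(N/d)^3\}.$$

Summing (7), the mean time to reach $S^\circ$ from above is at most $CN^{3/2}$.

The spectral gap is at least the lowest eigenvalue of $1-P_L$ killed at $S^\circ$. That eigenvalue is at least the inverse of the largest mean hitting time of $S^\circ$.

For the negative end of the spectrum, use

$$\langle f,(1+P_L)f\rangle_{\bar\pi}=\tfrac12\sum_{s,s'}\bar\pi(s)P_L(s,s')(f(s)+f(s'))^2.$$

Every $s\ge2$ has holding probability at least $c/N$. The state $0$ moves to $2$ with probability one, and $\bar\pi(0)\le\bar\pi(2)$. So this form is at least $(c/N)\|f\|^2$. ∎

#### 2. MADE and local Metropolis

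The next two lemmas do not use the architecture.

**Lemma 5.** Let $q$ be any symmetric proposal law.

(a) Take $\varepsilon,\delta$ as in Lemma 4(a), and put $n_0=\lfloor N^{1/2-\varepsilon}\rfloor$ and $p_\delta=q(|x|\ge x_*-\delta)$. Then

$$\tau_{M+L}\ge\frac{1-(1-p_\delta)^{n_0}}{p_\delta}-o(1).$$

(b) $\tau_{M+L}\le\sqrt N(\log N)^7$.

*Proof.* Let $T$ be the passage time.

(a) On the event of Lemma 4(a), entering $A$ within $n\le n_0$ cycles requires a proposal with $|x|\ge x_*-\delta$. Thus

$$\mathbb P(T>n)\ge(1-p_\delta)^n-2e^{-cN^{\varepsilon/3}}.$$

Sum over $n<n_0$.

(b) If $f$ vanishes on $A$, then $(\sum\bar\pi f)^2\le(1-\pi(A))\|f\|^2$ in $L^2(\bar\pi)$. Together with (3) and Lemma 4(b), this gives

$$\|P_L^Nf\|\le\rho\|f\|,\qquad\rho=1-c/(b\sqrt N).$$

The kernel $P_M$ is a contraction of $L^2(\bar\pi)$. Therefore

$$\mathbb P(T>n)=\big[(P_MP_L^N\mathbf 1_{A^c})^n1\big](0)\le\pi(0)^{-1/2}\rho^n.$$

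Summing and using (3), we get $\tau_{M+L}\le Cb\sqrt N(\log N+b^2)$. ∎

**Lemma 6.** Fix $0<\kappa<1/2$. If $q$ is symmetric and $q(|x|>N^{-\kappa})\le e^{-N^\kappa}$, then

$$\tau_{M+L}\ge(1-o(1))\tau_L,\qquad\tilde\tau_{M+L}\ge(1-o(1))\tilde\tau_L.$$

*Proof.* Let $I=\{|x|\le N^{-\kappa}\}$, and let $D$ be its largest state. Call a global move *bad* if it is accepted and has an endpoint outside $I$.

The stationary flux of accepted moves from $S$ to $S'$ is $\min\{\pi(S)q(S'),\pi(S')q(S)\}$. So a stationary move is bad with probability at most $2q(I^c)$. The law of our chain is at all times bounded by $\pi/\pi(0)$. By (3), any given cycle therefore contains a bad move with probability at most $\zeta=e^{-N^\kappa/2}$.

Until the first bad move, divide the trajectory into stages:

- An *outward* stage lasts until $|S|=S_*$. If the sign is then positive, the process has succeeded.
- Otherwise a *return* stage lasts until the chain enters $I$, and a new outward stage begins.

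Use the filtration that records $|S|$, the acceptance decisions and the outcomes of completed stages. By symmetry, the sign of $S$ is drawn afresh at every departure from $0$ and at every accepted global move, and is otherwise kept. Each outward stage thus fails with conditional probability at least $1/2$.

We now define two functions of $s=|S|$. Let $g_\uparrow(s)$ be the mean time for the folded local chain to go from $\max(s,D)$ to $S_*$, with downward moves from $D$ suppressed. Let $g_\downarrow(s)$ be its mean time to enter $I$ from $s$. Both functions are constant on $I$, and a local step lowers the expectation of either by at most one. Put

$$G=\begin{cases}g_\uparrow(|S|)+u_D+d_D&\text{in an outward stage},\\ g_\downarrow(|S|)+2u_D+d_D&\text{in a return stage},\\ 0&\text{after success}.\end{cases}$$

Initially $G=2u_D+d_D$. Global moves that are not bad leave $G$ unchanged, and so does the end of a return stage. At the end of an outward stage, $G$ jumps from $u_D+d_D$ to twice this value or to zero, and the first outcome has probability at least $1/2$. So $G$ plus the number of local steps is a submartingale.

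By (3) and (7), $G\le n_1$ for some integer $n_1\le e^{C(\log N)^4}$. Stop at success, at the first bad move, or after $n_1$ cycles, whichever comes first. The chain does not visit $A_+$ before this time. Optional stopping and Markov's inequality give

$$2u_D+d_D\le N\tilde\tau_{M+L}+n_1\Big(n_1\zeta+\frac{\tilde\tau_{M+L}}{n_1}\Big)=(N+1)\tilde\tau_{M+L}+o(1).$$

Now (9) proves the second inequality. For the first, use $G=g_\uparrow(|S|)$ and a single outward stage. ∎

## IV. Results

Throughout this section $\varepsilon\in(0,1)$ is fixed and $b_0\le b\le(\log N)^2$.

### A. Trained MADE

**Theorem 1.** For a trained network,

$$\tau_M\asymp\sqrt b\,e^{3b/2v},\qquad\tilde\tau_{M+L}\le C\sqrt b\,e^{3b/2v}.$$

(a) If $b\le(1-\varepsilon)\frac v3\log N$, then $R\to2$.

(b) If $b\ge(1+\varepsilon)\frac v3\log N$, then $\tau_{M+L}=N^{1/2+o(1)}$ and $R\le N^{-\varepsilon/2+o(1)}$.

*Proof. Step 1: the time scale.* By Lemma 2,

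$$p:=q(A)\asymp b^{-1/2}e^{-3b/2v}.$$

Entering $A$ by global moves requires a proposal in $A$, so $\tau_M\ge1/p$. By (2) and (5), in the core

$$w(S)=w_0\,e^{-(x^2-3b-3/v)^2/12}\,\big(1+O(N^{-\gamma})\big).\tag{10}$$

Since the core has $\pi$-mass $1-o(1)$, we have $w_0\ge1-o(1)$. Lemma 2 then gives $w\le Cw_0$ everywhere.

The set $B=\{x>0,\ x_*^2+1\le x^2\le x_*^2+2\}$ has $q(B)\asymp p$, and $w\ge cw_0$ on $B$. So from any state, a global move lands in $B$ with probability at least $cp$. By Lemma 4(a) with exponent $1/2$, the following sweep stays in $A_+$ with probability $1-o(1)$.

Hence the passage times of the M and M+L chains, to $A$ or to $A_+$, all satisfy

$$\mathbb P(T>n)\le(1-cp)^n.\tag{11}$$

This proves the first two claims.

*Step 2: part (b).* Here $1/p\ge cN^{(1+\varepsilon)/2}$. Lemma 5(a), applied with arbitrarily small exponents, gives $\tau_{M+L}\ge N^{1/2-o(1)}$. Lemma 5(b) gives the matching upper bound, and the bound on $R$ follows.

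*Step 3: a coupling for part (a).* Put $n_0=\lfloor N^{1/2-\varepsilon/4}\rfloor$ and $\delta=N^{-\varepsilon/12}$. Then $pn_0\ge N^{\varepsilon/5}$.

Run the M chain $X_n$ and the M+L chain $Y_n$ with the same proposals $\xi_n$ and the same uniform acceptance variables $V_n$. Let $T$ and $T'$ be their passage times to $A$. By (11), both have second moment $O(p^{-2})$. By the Cauchy-Schwarz inequality, it suffices to show that $\mathbb P(T\ne T')\to0$.

The two times agree if the following four conditions hold.

1. $T\le n_0$.
2. The event of Lemma 4(a) occurs.
3. Up to time $T$, no proposal has $\big||x|-x_*\big|\le\delta$ or $|x|>(\log N)^3-1$.
4. Up to time $T$, the two chains make the same acceptance decisions.

The first two conditions hold with probability $1-o(1)$. So does the third: by Wald's identity, the expected number of such proposals is $O(\delta\sqrt b)+o(1)$.

While the decisions agree and the event of Lemma 4(a) has not failed, the $x$-coordinates of $X_n$ and $Y_n$ differ by at most $\delta$. By (10), $w(Y_n)/w(X_n)=1+O(N^{-c})$. The next decisions therefore differ with conditional probability at most $CN^{-c}\operatorname{acc}(X_n)$, where $\operatorname{acc}(S)$ is the probability of accepting a proposal from $S$. It remains to prove that

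$$\mathbb E\sum_{n<\min(T,n_0)}\operatorname{acc}(X_n)\le N^{o(1)}.\tag{12}$$

*Step 4: few proposals are accepted.* For $S\notin A$, put $\Psi(S)=q(\{S':|S'|>|S|\})$. By Lemma 2, $\Psi(S)\asymp e^{-x^2/2v}/(1+|x|)$. By (3),

$$\operatorname{acc}(S)\le\Psi(S)+q(S)\sum_{|S'|\le|S|}\frac{\pi(S')}{\pi(S)}\le Cb\,\Psi(S).$$

We first show that the chain does not fall far below its running maximum. Let $\Delta=(\log N)^{2/3}$. If $S\notin A$ and $x'^2<x^2-\Delta$, then stationarity and (2) give, for every $k$,

$$P_M^k(S,S')\le\pi(S')/\pi(S)\le Ce^{-\Delta^2/12}.$$

This is smaller than any power of $N$. By a union bound over pairs of times and over $S'$, with probability $1-O(N^{-1})$ the value of $x^2$ stays within $\Delta$ of its running maximum at all times $n<\min(T,n_0)$.

Next we bound the running maximum from below. Put $\xi_i'=|\xi_i|$ if $\xi_i\notin A$ and $V_i\le1/2$, and $\xi_i'=0$ otherwise. Let $Z_n=\max_{i\le n}\xi_i'$, with $Z_0=0$. By (10), $w$ increases with $|S|$ on $A^c$, up to a factor $1+o(1)$. So for $i<T$, the $i$th proposal is accepted whenever $\xi_i'>|X_{i-1}|$. Thus $\max_{i\le n}|X_i|\ge Z_n$ for $n<T$.

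On the event above, these two facts give $\Psi(X_n)\le e^{C\Delta}\Psi(Z_n)$. Finally, by exchangeability,

$$\mathbb E[\Psi(Z_n)-p]=2\,\mathbb P(\xi_{n+1}'>Z_n)\le\frac2{n+1},$$

and $\Psi(Z_n)-p\ge0$. The left-hand side of (12) is therefore at most

$$Cb\,e^{C\Delta}(p\tau_M+\log N)+o(1)=N^{o(1)}.\qquad∎$$

In particular, as a function of $b=\Delta\beta\sqrt N$, the ratio $R$ converges to the constant $2$. The reason is that a sweep moves $x$ by about $N^{-1/4}$, so local moves matter only once the network needs about $\sqrt N$ proposals.

The Gaussian tail of the network is what delays this point to $b\asymp\log N$, as the next result shows.

**Corollary 1.** Let $q$ be the exact law of $S$ at $\beta=1$. Then $\tau_M\asymp b^{3/2}e^{3b^2/4}$. Moreover, $R\to2$ if $b\le(1-\varepsilon)\sqrt{(2/3)\log N}$, and $R\to0$ if $b\ge(1+\varepsilon)\sqrt{(2/3)\log N}$.

*Proof.* Now $w\propto e^{bx^2/2}$ increases with $|S|$, so every proposal from $A^c$ into $A$ is accepted. Hence $\tau_M=1/p$ exactly, where $p=q(A)\asymp b^{-3/2}e^{-3b^2/4}$ by (2) at $b=0$.

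Above the threshold, $1/p\ge N^{1/2+\varepsilon}$, and Lemma 5(b) gives $R\to0$.

Below it, $1/p\le N^{(1-\varepsilon)/2+o(1)}$. Shifting $x_*$ by a negative power of $N$ changes $p$ by a factor $1+o(1)$. Lemma 5(a) with exponent $\varepsilon/4$ therefore gives $\tau_{M+L}\ge(1-o(1))/p$. By Lemma 4(a), each cycle started outside $A$ ends in $A$ with probability at least $(1-o(1))p$. This gives the matching upper bound. ∎

### B. Partially trained MADE

Theorem 1 already covers training for $N^{1+\varepsilon}$ steps. We now show that the exponent $1$ cannot be lowered.

**Theorem 2.**

(a) For $\eta=N^{-3/2}$, the excess cross entropy $\mathcal E(t)=\sum_k[f_k(J_k(t))-f_k(J_k^*)]$ satisfies

$$\mathcal E(t)\asymp\begin{cases}\sqrt{N/t},&1\le t\le N,\\ (N/t)^2,&N\le t\le N^{3/2}.\end{cases}$$

(b) After $t\le N^{1-\varepsilon}$ steps of any stable schedule,

$$\tau_M\ge\tfrac12e^{cN^{\varepsilon/2}},\qquad\tau_{M+L}\ge(1-o(1))\tau_L,\qquad\tilde\tau_{M+L}\ge(1-o(1))\tilde\tau_L.$$

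*Proof.* (a) By Lemma 1, the $k$th term of $\mathcal E(t)$ is at most

$$\frac{Ck}{\sqrt N(k+\sqrt N)}\exp\Big[-\frac{ct\,k(k+\sqrt N)}{N^2}\Big].$$

For $k\le N/2$ it is at least the same expression with $c$ and $C$ exchanged.

For $t\le N$, the upper bound follows by summing $CN^{-1/2}e^{-ctk^2/N^2}$. The lower bound comes from the terms with $N/(4\sqrt t)\le k\le N/(2\sqrt t)$.

For $t\ge N$, the upper bound follows by summing $C(k/N)e^{-ctk/N^{3/2}}$. The lower bound comes from the terms with $k\le N^{3/2}/t$.

(b) Lemma 3 gives $q(|x|\ge z)\le2e^{-cz^2N^{\varepsilon/2}}$. Taking $z=x_*$ bounds $\tau_M\ge1/q(A)$. Taking $z=N^{-\varepsilon/8}$ verifies the hypothesis of Lemma 6 with $\kappa=\varepsilon/8$. ∎

The time $N^{3/2}$ of Ref. [1] is set by the first few weights, which contribute almost nothing to the loss. The time needed for a useful network is $N^{1+o(1)}$. This is still the square of the $\sqrt N$ sweeps needed by the local dynamics at fixed $b$.

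### C. Comparison with local Metropolis Monte Carlo

**Theorem 3.**

(a) If $b\le(1-\varepsilon)\sqrt{(2/3)\log N}$, then $\tilde R'\ge2-o(1)$, uniformly over all training times and all stable schedules.

(b) If $b\ge(1+\varepsilon)\sqrt{(2/3)\log N}$, then $\tilde R'\to0$ for $\eta=N^{-3/2}$ and $t=\lceil N^{1+\varepsilon/2}\rceil$.

*Proof.* (a) By (8), $\tilde\tau_L\le CN^{1-\varepsilon/2}$. If $t>N^{1-\varepsilon/4}$, then $t/\tilde\tau_L\to\infty$. If $t\le N^{1-\varepsilon/4}$, Theorem 2(b) gives $2\tilde\tau_{M+L}/\tilde\tau_L\ge2-o(1)$.

(b) By (8), $\tilde\tau_L\ge N^{1+\varepsilon-o(1)}$, so $t/\tilde\tau_L\to0$. The network is trained, so Theorem 1 and (8) give

$$\frac{\tilde\tau_{M+L}}{\tilde\tau_L}\le\frac{Cb^{3/2}}{\sqrt N}\,e^{3b/2v-3b^2/4}\to0.\qquad∎$$

## V. Conclusions

For the annealing step of Ref. [1], the two natural comparisons have sharp thresholds, and both lie outside the window of fixed $b=\Delta\beta\sqrt N$. The network repays its training above $b=\sqrt{(2/3)\log N}$. Local sweeps help the trained network above $b=(v/3)\log N$.

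One conclusion of Ref. [1] does persist: at fixed $b$, with training counted, M+L is cheaper than M alone. The best total cost of M alone is $N^{1+o(1)}$ by Theorems 1 and 2. That of M+L is at most $N^{1/2+o(1)}$ by Lemma 5(b), a bound that holds even with an untrained network.

Our theorems are asymptotic and do not contradict the finite-size data. As $N$ goes from $10^2$ to $10^4$, the threshold $(v/3)\log N$ moves only from $1.8$ to $3.6$, and $\sqrt{(2/3)\log N}$ from $1.75$ to $2.5$. Drifts this slow are hard to distinguish from a data collapse. We have not determined the lower-order corrections to either threshold.

Two restrictions should be kept in mind. First, we treat the magnetization chain with exact gradients. We do not prove the corresponding statements for the unsymmetrized sampler on configurations, or for finite training sets.

Second, Theorems 2(b) and 3(a) depend on the learning rate being common to all weights. The individual rates $1/H_k$, discussed in Ref. [1], give $J_k=j_k$ in a single step. These weights satisfy (4), so the proof of Theorem 1 gives $\tilde\tau_{M+L}=O(1)$ at fixed $b$. In the critical window the obstruction therefore lies in the optimizer, and it would be interesting to know which practical optimizers avoid it.
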